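# The Exact Sample Exponent for Certifying the Rate-Distortion Function of Rough Gaussian Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower bound on the rate-distortion (R-D) function rules out every compression algorithm below a given curve. How much can such a bound certify from $k$ i.i.d. samples, if it must be valid for every source? The estimator of Yang and Mandt (2022) never exceeds $\log k$ nats. We answer the question exactly, to first order in $\log k$, for Gaussian sources under squared error whose covariance eigenvalues decay as $j^{-\alpha}$ with $1<\alpha\le2$. This class contains the Wiener and Ornstein–Uhlenbeck processes. The best certifiable curve is the convex envelope of $\min\{R(D),2\log k\}$, up to $o(\log k)$ nats uniformly in $D$. One explicit estimator attains it. The estimator is valid for every source and sample size, is not told the covariance, and needs no mode finding. Consequently, the threshold for certifying $R(D)$ itself is $\log k\sim\frac{\alpha}{2(\alpha-1)}R(D)$ as $D\to0$. For $\alpha>2$ we determine the best certifiable rate-axis intercepts only to within a factor $0.85$.

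## 1 Introduction

Showing that a source can be compressed takes one good codec and a test set. Showing that it cannot be compressed further means excluding every codec, including those that exploit structure nobody has noticed. When the source is known only through data, the evidence for this must come from the samples.

Yang and Mandt (2022) proposed to sandwich the R-D function between two bounds learned from samples. Their lower bound maximizes a weighted kernel density estimate built from $k$ points. In high dimensions they found that it stalls at $\log k$ nats, and they called for a better understanding of the lower bound problem. The birthday argument of McAllester and Stratos (2020) caps any distribution-free method at about $2\log k$ nats. Between these two limits, the required number of samples changes by a square root.

For entropy, one approaches the birthday limit by counting repeated samples. The lossy problem is harder. A rival source can hide a codebook whose cells are so wide that two samples from one cell are no closer than many unrelated pairs. It can also use its remaining mass to cancel the traces of that codebook in pair statistics. A valid lower bound must exclude all such rivals.

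We show that the birthday limit can nevertheless be reached, with no loss in distortion, for a classical family of continuous sources. Our contributions are as follows.

1. We derive a lower bound on the squared-error R-D function from pairwise polynomial statistics (Theorem 4.1). It gives an estimator that is valid for **every** source on a Hilbert space (Theorem 4.2).
2. For Gaussian sources with eigenvalues $\sigma_j^2\sim Cj^{-\alpha}$ and $1<\alpha\le2$, this estimator attains the convex envelope of $\min\{R(D),2\log k\}$ up to $o(\log k)$ (Theorem 6.1). No valid procedure does better, even one designed for the source (Theorem 3.1).
3. This fixes the sample exponent for these sources (Corollary 6.2). For the Wiener process on $[0,1]$, the threshold is $k=\exp\big((2+o(1))/(\pi^2D)\big)$. A method capped at $\log k$ nats needs at least twice this exponent.
4. The same curve is optimal for every source that is absolutely continuous with respect to such a Gaussian, if the procedure may be designed for that source (Proposition 6.3).

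Section 2 sets up the problem. Section 3 gives the limit on all procedures, and Section 4 describes the estimator. Section 5 covers related work, Section 6 states the optimality results, and Section 7 lists what remains open. Proofs are in the appendix.

## 2 Background

Sources and reproductions take values in a separable real Hilbert space $\mathcal H$. Logarithms are natural. For $X\sim P$, let

$$R(P;D)=\inf\{I(X;Y):\mathbb E\|X-Y\|^2\le D\}.$$

The supporting line of slope $-\lambda$ has rate-axis intercept

$$F(P;\lambda)=\inf_{Y}\big\{I(X;Y)+\lambda\mathbb E\|X-Y\|^2\big\}=\inf_\nu\mathbb E\Big[-\log\int e^{-\lambda\|X-y\|^2}\nu(dy)\Big],\tag{1}$$

where $\nu$ ranges over probability measures (Csiszár, 1974). We always have $R(P;D)\ge\sup_{\lambda\ge0}\{F(P;\lambda)-\lambda D\}$. Equality holds for $D>0$ when $P$ has a finite second moment.

**Valid procedures.** Fix $\gamma\in(0,1)$. A possibly randomized procedure maps $k$ samples to a function $\hat R$. It is *valid* if, for every probability measure $P$ on $\mathcal H$,

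$$P^k\big(\hat R(D)\le R(P;D)\text{ for all }D>0\big)\ge1-\gamma .$$

A valid procedure may be designed with one source in mind, but it must remain correct on all others.

**Power-law Gaussian sources.** Throughout, $\mathcal G$ is a fixed Gaussian measure whose ordered covariance eigenvalues satisfy $\sigma_j^2\sim Cj^{-\alpha}$, with $C>0$ and $\alpha>1$. We call it *rough* if $\alpha\le2$. Examples are:

- the Wiener and Ornstein–Uhlenbeck processes on an interval, with $\alpha=2$;
- fractional Brownian motion with Hurst index at most $1/2$ (Bronski, 2003);
- stationary Gaussian fields on the two-dimensional torus with power spectrum $|f|^{-2\alpha}$, where $2<2\alpha\le4$.

Write $R(D)=R(\mathcal G;D)$, $F(\lambda)=F(\mathcal G;\lambda)$ and $\eta=1/\alpha$. Reverse water-filling (Berger, 1971) gives $F(\lambda)=\frac12\sum_jW_1(2\lambda\sigma_j^2)$, where $W_1(s)=s$ for $s\le1$ and $W_1(s)=1+\log s$ for $s>1$. Comparing the sum with an integral gives

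$$F(\lambda)\sim\frac{d}{2\eta(1-\eta)},\qquad d:=(2C\lambda)^\eta,\qquad\lambda\to\infty.\tag{2}$$

For $L>0$, define

$$R_L(D)=\sup_{\lambda\ge0}\big\{\min(F(\lambda),L)-\lambda D\big\}.$$

This is the convex envelope of $\min\{R(D),L\}$. It follows the tangent from $(0,L)$ to the R-D curve and then follows the curve. From now on $L=2\log k$.

## 3 An Upper Bound on What Can Be Certified

With $k$ samples, a source cannot be told apart from the empirical distribution of somewhat more than $k^2$ of its own draws. That distribution can be coded without distortion in about $2\log k$ nats. This leads to the following limit.

**Theorem 3.1.** *Let $\alpha>1$, and let $P$ be absolutely continuous with respect to $\mathcal G$. For every sequence of valid procedures and every $\varepsilon>0$,*

$$\limsup_{k\to\infty}P^k\big(\hat R(D)>R_L(D)+\varepsilon L\text{ for some }D>0\big)\le\gamma .$$

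Existing methods obey a stricter limit. Yang and Mandt's intercept is at most $\mathbb E[-\log u(X)]-\log\mathbb E[C_k]$, where $u$ is a learned positive function and

$$C_k=\sup_y\frac1k\sum_{l=1}^k\frac{e^{-\lambda\|X_l-y\|^2}}{u(X_l)}.$$

Taking $y=X_1$ gives $C_k\ge1/(k\,u(X_1))$. By Jensen's inequality the intercept is at most $\log k$. It is also at most $F(\lambda)$, so their bound lies below $R_{\log k}$ however $u$ is trained. The intercepts of the plug-in estimator are likewise at most $\log k$.

## 4 Lower Bound Algorithm

We compare the source with a reference distribution through a family of polynomial kernels. Any codebook that compresses the source too well forces a large discrepancy in one of these kernels. Discrepancies are averages over pairs of samples, which is how $k^2$ enters.

**Reduction to a product of balls.** Fix a centre $\hat m$, orthonormal vectors $\hat v_1,\dots,\hat v_{nJ}$ and scales $\hat\sigma_1\ge\dots\ge\hat\sigma_{nJ}>0$. Split the coordinates $z_j(x)=\langle x-\hat m,\hat v_j\rangle/\hat\sigma_j$ into $J$ consecutive blocks $z^{(i)}\in\mathbb R^n$. Put

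$$u_i(x)=\frac{z^{(i)}}{\max(\sqrt n,|z^{(i)}|)},\qquad w_i=\lambda n\hat\sigma_{in}^2 .\tag{3}$$

The vector $u(x)$ lies in $\mathbb B$, the product of $J$ closed unit balls of $\mathbb R^n$. Projection onto a ball is 1-Lipschitz, so

$$\rho_w(u(x),u(y)):=\sum_iw_i|u_i(x)-u_i(y)|^2\le\lambda\|x-y\|^2 .$$

Let $Q$ be the law of $U=u(X)$. Data processing gives

$$F(P;\lambda)\ge F_w(Q):=\inf_Y\{I(U;Y)+\mathbb E\rho_w(U,Y)\}.\tag{4}$$

**Polynomial kernels.** For a vector $p$ of $J$ nonnegative even integers, let

$$K_p(u,u')=\prod_i\langle u_i,u_i'\rangle^{p_i}=\langle\phi_p(u),\phi_p(u')\rangle,\qquad\phi_p(u)=\bigotimes_iu_i^{\otimes p_i},$$

with $0^0=1$. On $\mathbb B$ we have $0\le K_p\le1$. Given a reference law $Q^0$ on $\mathbb B$, define

$$\Delta_p=\|\mathbb E_Q\phi_p-\mathbb E_{Q^0}\phi_p\|^2 .$$

Let $\tau_p$ be any number with $\mathbb E_{Q^0}K_p(U,v)\le\tau_p$ for all $v\in\mathbb B$.

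Our default $Q^0$ is the law of $U$ when $z$ is standard Gaussian. By rotation invariance and the moments of the uniform law on a sphere, we may then take

$$\tau_p=\prod_{i=1}^J\ \prod_{l=0}^{p_i/2-1}\frac{2l+1}{n+2l}.\tag{5}$$

**The certificate.** Let $\mathcal P$ be a finite set of degree vectors, and let $\bar\Delta_p>0$ be given for $p\in\mathcal P$. The following four quantities only contribute lower-order errors:

$$\delta=\sum_i\frac{\sqrt n}{2w_i},\qquad B_p=e^{n^{-1/8}\sum_ip_i},\qquad\xi_p=\max_{i:\,p_i>0}(2n^{-1/8})^{p_i},\qquad A_p=\frac{12B_p^2|\mathcal P|}{\delta}.$$

Set $\xi_0=0$. For $a\in[0,1]^J$, put $r_p(a)=\prod_ia_i^{p_i/2}$ and

$$\iota(a)=\max\left\{0,\ \max_{p\in\mathcal P:\ r_p(a)>0}-\log\left(A_p\left[\frac{\tau_p+\xi_p}{r_p(a)}+\frac{\bar\Delta_p}{r_p(a)^2}\right]\right)\right\}.\tag{6}$$

The function $\iota$ is nondecreasing in each coordinate.

**Theorem 4.1.** *Let $Q$ be any law on $\mathbb B$, and suppose $\delta\le1/2$. If $\Delta_p\le\bar\Delta_p$ for all $p\in\mathcal P$ and $\mathbb E_Q(1-|U_i|^2)\le\bar e_i$ for all $i$, then*

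$$F_w(Q)\ge(1-\delta)^2\min_{a\in\{0,\frac1n,\dots,\frac{n-1}n\}^J}\Big\{\iota(a)+\sum_iw_i\big(1-a_i-\tfrac1n\big)\Big\}-\log2-\sum_iw_i\bar e_i .\tag{7}$$

Here $a_i$ is the share of the energy in block $i$ that a codeword explains. The sum inside the braces is the distortion it leaves, and $\iota(a)$ is the rate it must pay. The minimization has only $J$ variables, whatever the dimension of the data.

**Proposed Method.** Let $k\ge4$, $N=\lfloor k/2\rfloor$, $N_0=L^{5/2}(L^2+1)^{\sqrt L}$ and $T=4N_0L/\gamma$. Note that $T=k^{o(1)}$.

1. From the first $k-N$ samples, compute the empirical mean $\hat m$ and the eigenpairs $(\hat\sigma_j^2,\hat v_j)$ of the empirical covariance.
2. Consider all $n\le L^2$ and $J\le\sqrt L$ with $\hat\sigma_{nJ}>0$. For each such pair, map the other $N$ samples to $U^1,\dots,U^N$ by (3). Let $\mathcal P$ contain all even degree vectors in $[0,L^2]^J$.
3. With the default $Q^0$ and $\mu_p^0=\mathbb E_{Q^0}\phi_p$, average over pairs $l\ne l'$ to obtain
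$$\hat\Delta_p=\operatorname{avg}\,\langle\phi_p(U^l)-\mu_p^0,\phi_p(U^{l'})-\mu_p^0\rangle,\qquad\hat M_p=\operatorname{avg}\,K_p(U^l,U^{l'})^2 .$$
Then set
$$\bar\Delta_p=2\max(\hat\Delta_p,0)+\frac{16T\sqrt{\hat M_p}}N+\frac{64T^2}{N^2},\qquad\bar e_i=\frac1N\sum_l(1-|U_i^l|^2)+\sqrt{\frac TN}.$$
4. For each integer $1\le\lambda\le e^{\sqrt L}$, let $\hat F(\lambda)$ be the maximum of $0$ and the right sides of (7) over the pairs $(n,J)$ with $\delta\le1/2$. Set $\hat F(0)=0$ and output $\hat R(D)=\max_\lambda\{\hat F(\lambda)-\lambda D\}$.

The feature vectors are never formed. By rotation invariance, $\langle\mu_p^0,\phi_p(u)\rangle$ is a constant times $\prod_i|u_i|^{p_i}$. That constant and $\|\mu^0_p\|^2$ are products of one-dimensional integrals that do not depend on the data. Given these constants and the principal component coordinates, the method takes $k^{2+o(1)}$ elementary operations.

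**Theorem 4.2.** *For every $k\ge4$, this procedure is valid. Under any source, its probability of error is at most $\gamma/L$.*

## 5 Related Work

**Machine Learning:** The closest work is Yang and Mandt (2022), who posed the sandwich problem and observed the plateau at $\log k$. Lei et al. (2022) and Yang et al. (2023) estimate the R-D function by optimizing over $\nu$ in (1). The latter prove finite-sample bounds whose constants depend on the ambient dimension. Theorem 3.1 adapts the argument that McAllester and Stratos (2020) gave for entropy and mutual information, and we claim no novelty for its method. The quantity $\Delta_p$ is a squared maximum mean discrepancy, and $\hat\Delta_p$ is its standard U-statistic (Gretton et al., 2012). To our knowledge, the inequality (7) linking such discrepancies to the R-D function is new, as is the attainability of the birthday limit.

**Information Theory:** Berger (1970) computed the R-D function of the Wiener process. Harrison and Kontoyiannis (2008) proved consistency of the plug-in estimator. Nuzman et al. (2026) and Chen et al. (2026) use the distribution of pairwise distortions to study intrinsic dimension and random-codebook quantization. For discrete distributions, square-root savings from collisions are classical in uniformity testing (Goldreich and Ron, 2000; Paninski, 2008). Using powers of inner products to bound the size of a code goes back to Welch (1974). The centroid and covariance properties of optimal reproduction points are known from Lindsay (1983) and Rose (1994), and we rederive them in Appendix A.1.

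## 6 Results on Gaussian Sources

### 6.1 The optimal curve

**Theorem 6.1.** *Let the samples come from $\mathcal G$, and let $\hat R$ be the estimator of Section 4.*

*(a) If $1<\alpha\le2$, then*

$$\frac1{\log k}\sup_{D>0}\big|\hat R(D)-R_{2\log k}(D)\big|\to0\quad\text{in probability.}$$

*(b) If $\alpha>2$, then for every $\varepsilon>0$, with probability tending to one,*

$$\hat R(D)\ge\sup_{\lambda\ge0}\{\min(0.85F(\lambda),L)-\lambda D\}-\varepsilon L\quad\text{for all }D>0 .$$

By Theorem 3.1, part (a) cannot be improved at first order. The estimator does not depend on $C$, $\alpha$, the mean or the eigenvectors. Hence knowing a rough Gaussian source in advance gives no first-order advantage in certifying it.

The role of roughness is as follows. Components below the water level carry no rate, but their distortion counts towards $F(\lambda)$. They therefore raise the number of samples that any procedure needs. If a rival codebook leaves these components uncoded, the extra samples pay for high-degree tests on the other components. If it codes them, it creates correlations in many dimensions, which low-degree kernels detect. Lemmas A.3 and A.4 show that for $\alpha\le2$ every intermediate choice is detected too.

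### 6.2 The sample exponent

**Corollary 6.2.** *Let $1<\alpha\le2$. Suppose $k\to\infty$ and $D\to0$ with $(\log k)/R(D)\to t\in(0,\infty)$. Then, under $\mathcal G$,*

$$\frac{\hat R(D)}{R(D)}\to\frac{\alpha u-u^\alpha}{\alpha-1}\quad\text{in probability},\qquad u=\min\Big\{1,\frac{2(\alpha-1)}{\alpha}\,t\Big\}.$$

*Any valid procedure exceeds this fraction by a fixed positive amount with probability at most $\gamma+o(1)$. The fraction equals one if and only if $t\ge\frac{\alpha}{2(\alpha-1)}$.*

For the Wiener process on $[0,1]$ we have $R(D)\sim2/(\pi^2D)$. With $k=e^{tR(D)}$ samples and $t\le1$, the best certifiable fraction of $R(D)$ is $2t-t^2$. A method below $R_{\log k}$ certifies at most $t-t^2/4$.

### 6.3 Non-Gaussian sources

**Proposition 6.3.** *Let $1<\alpha\le2$, and let $P$ be absolutely continuous with respect to $\mathcal G$. There are valid procedures, depending on $P$, for which $\sup_{D>0}|\hat R(D)-R_{2\log k}(D)|/\log k\to0$ in probability under $P$.*

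Here $R_{2\log k}$ is still the curve defined by $\mathcal G$, and it is optimal by Theorem 3.1. By Girsanov's theorem, the proposition covers every diffusion $dX_t=b(X_t)\,dt+dW_t$ on $[0,1]$ with a fixed starting point and a bounded measurable drift.

## 7 Discussions

For rough Gaussian sources, the plateau at $\log k$ belongs to particular estimators, and the statistical limit is $2\log k$. To first order, the hardest rivals to exclude are those that memorize a large sample from the source. Reaching this limit requires no global optimization over reproductions.

Several restrictions remain. We have not determined the exact exponent for $\alpha>2$, or for white Gaussian vectors of growing dimension. Our optimality statements are asymptotic, the lower-order terms are large, and we make no claim about performance at practical sample sizes. The estimator is always valid, but it can be loose on sources far from Gaussian. Whether the birthday limit is attainable for every source under squared error is open.

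## A Appendix

### A.1 Technical Prerequisites

**Lemma A.1** (Optimal cells are centred and thin). *For every law $Q$ on $\mathbb B$, there are a law $\nu$ on $\mathbb B$ and laws $Q_y$ with $\int Q_y\,\nu(dy)=Q$ such that*

$$F_w(Q)=\int\Big[KL(Q_y\|Q)+\sum_iw_i(1-|y_i|^2)\Big]\nu(dy)-\sum_iw_i\,\mathbb E_Q(1-|U_i|^2).$$

*Moreover, $\mathbb E_{Q_y}\langle U_i-y_i,v\rangle^2\le1/(2w_i)$ for $\nu$-almost every $y$, every $i$ and every unit vector $v$.*

*Proof.* Put $g(u)=\int e^{-\rho_w(u,y)}\nu(dy)$. As in (1), $F_w(Q)$ is the infimum of $\mathbb E_Q[-\log g]$ over laws $\nu$ on $\mathbb R^{nJ}$. Projecting $\nu$ onto $\mathbb B$ can only increase $g$ on $\mathbb B$. By compactness, a minimizer supported on $\mathbb B$ exists.

Perturbing this minimizer towards a point mass gives

$$\Psi(y):=\mathbb E_Q\big[e^{-\rho_w(U,y)}/g(U)\big]\le1\quad\text{for all }y\in\mathbb R^{nJ}.$$

Since $\int\Psi\,d\nu=1$, we have $\Psi(y)=1$ for $\nu$-almost every $y$. For these $y$, define $dQ_y=e^{-\rho_w(\cdot,y)}g^{-1}dQ$. These are probability measures with mixture $Q$, and

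$$F_w(Q)=\int\big[KL(Q_y\|Q)+\mathbb E_{Q_y}\rho_w(U,y)\big]\nu(dy).$$

Moving block $i$ of $y$ by $tv$ in the inequality $\Psi\le1$ gives

$$\mathbb E_{Q_y}e^{2w_it\langle U_i-y_i,v\rangle}\le e^{w_it^2}\quad\text{for all real }t .$$

Expanding at $t=0$ yields $\mathbb E_{Q_y}U_i=y_i$ and the variance bound. Finally, $\mathbb E_{Q_y}|U_i-y_i|^2=\mathbb E_{Q_y}|U_i|^2-|y_i|^2$, which gives the stated identity. ∎

**Lemma A.2** (Pair averages). *Let $K(u,u')=\langle\phi(u),\phi(u')\rangle$ be a bounded kernel and $\mu^0$ a fixed vector. Let $\Delta=\|\mathbb E\phi(U)-\mu^0\|^2$ and $M=\mathbb EK(U,U')^2$, where $U,U'$ are i.i.d. Let $\hat\Delta$ be the pair average of Section 4, based on $N\ge2$ samples. For $T\ge1$, with probability at least $1-1/T$,*

$$|\hat\Delta-\Delta|\le\frac\Delta2+\frac{4T\sqrt M}{N}.$$

*Proof.* Let $\mu$ and $\Sigma$ be the mean and covariance of $\phi(U)$. Since $0\preceq\Sigma\preceq\mathbb E[\phi\otimes\phi]$, we have $\|\Sigma\|_{\rm op}\le\|\Sigma\|_{\rm HS}\le\sqrt M$. Expanding each feature vector around $\mu$ gives $\mathbb E\hat\Delta=\Delta$ and

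$$\operatorname{Var}\hat\Delta=\frac4N\langle\mu-\mu^0,\Sigma(\mu-\mu^0)\rangle+\frac{2\|\Sigma\|_{\rm HS}^2}{N(N-1)}\le4(\Delta v+v^2),\qquad v=\frac{\sqrt M}N .$$

Apply Chebyshev's inequality and use $2\sqrt{T\Delta v}\le\Delta/2+2Tv$. ∎

### A.2 Proof of Theorem 3.1

Let $\nu_\lambda$ be the Gaussian measure with the mean and eigenvectors of $\mathcal G$ and with variances $(\sigma_j^2-1/(2\lambda))_+$. Put $s_j=2\lambda\sigma_j^2$. For $X\sim\mathcal G$ with standardized coordinates $\zeta_j$,

$$\jmath_\lambda(X):=-\log\int e^{-\lambda\|X-y\|^2}\nu_\lambda(dy)=\frac12\sum_j\big[(\log s_j)_++\min(s_j,1)\zeta_j^2\big].$$

This variable has mean $F(\lambda)$ and variance at most $F(\lambda)$. So $\jmath_\lambda/F(\lambda)\to1$ in probability as $\lambda\to\infty$, under $\mathcal G$ and hence under $P$.

Let $\tilde P$ be the empirical law of $m=\lceil k^2L\rceil$ draws from $P$. Taking $\nu=\tilde P$ in (1) shows that $F(\tilde P;\lambda)\le\log m=L+o(L)$ for all $\lambda$. Taking $\nu=(\nu_\lambda+\tilde P)/2$ shows that

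$$F(\tilde P;\lambda)\le\log2+\mathbb E_{\tilde P}\min(\jmath_\lambda,\log m).$$

If $F(\lambda)/L$ is a fixed positive constant, then $\mathbb E_P(\min(\jmath_\lambda,\log m)-F(\lambda))_+=o(L)$ by bounded convergence. Apply Markov's inequality at the finitely many slopes where $F(\lambda)/L$ is a positive multiple of $\varepsilon/2$ not exceeding $1+\varepsilon$. By monotonicity in $\lambda$, with probability tending to one,

$$F(\tilde P;\lambda)\le\min(F(\lambda),L)+\varepsilon L\quad\text{for all }\lambda .$$

On this event, $R(\tilde P;D)\le R_L(D)+\varepsilon L$ for all $D>0$.

Run the procedure on $k$ samples from $\tilde P$. By validity, it exceeds $R_L+\varepsilon L$ somewhere with probability at most $\gamma+o(1)$. These samples arise by choosing $k$ of the $m$ indices with replacement, and their law is $P^k$ conditionally on the indices being distinct. Their law is therefore within total variation $k^2/(2m)\to0$ of $P^k$. ∎

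### A.3 Proof of Theorem 4.1

Take $\nu$ and $Q_y$ from Lemma A.1. Call $v\in\mathbb B$ a *direction* if all its blocks are unit vectors. For $y\in\mathbb B$, let $\hat y$ be the direction with blocks $y_i/|y_i|$, using a fixed unit vector where $y_i=0$. Put

$$\varrho_p(y)=\prod_i|y_i|^{p_i},\qquad f_p(v)=\mathbb E_QK_p(U,v).$$

Then $\phi_p(y)=\varrho_p(y)\phi_p(\hat y)$ and $K_p(y,\hat y)=\varrho_p(y)$. We omit the subscript $p$ in Steps 1 and 2.

**Step 1: comparing a cell with its centre.** For a direction $v$, let

$$S(y,v)=\{u:|\langle u_i-y_i,v_i\rangle|\le n^{-1/4}\text{ for all }i\}.$$

Lemma A.1 and Chebyshev's inequality give $Q_y(S(y,v))\ge1-\delta$. We claim that

$$K(y,v)\le BK(u,v)+\xi\qquad\text{for }u\in S(y,v).\tag{8}$$

If $|\langle y_i,v_i\rangle|<2n^{-1/8}$ for some $i$ with $p_i>0$, then $K(y,v)\le\xi$. Otherwise, for every such $i$,

$$|\langle u_i,v_i\rangle|\ge\big(1-\tfrac12n^{-1/8}\big)|\langle y_i,v_i\rangle|\ge e^{-n^{-1/8}}|\langle y_i,v_i\rangle|,$$

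so $K(y,v)\le BK(u,v)$. This proves (8).

Integrate (8) against $Q_y$ over $S(y,v)$, and then against $\nu$. Since $K\ge0$ and $\delta\le1/2$, we obtain

$$\int K(y,v)\,\nu(dy)\le2Bf(v)+\xi\qquad\text{for every direction }v.\tag{9}$$

**Step 2: few codewords point towards excess mass.** Define

$$\mathcal A=\{y:f(\hat y)\ge2\tau+\xi\},\qquad\Theta=\int_{\mathcal A}\varrho(y)f(\hat y)\,\nu(dy),\qquad\omega=\int_{\mathcal A}\phi(y)\,\nu(dy).$$

On $\mathcal A$ we have $\mathbb E_{Q^0}K(U,\hat y)\le\tau\le f(\hat y)/2$. Therefore

$$\langle\mathbb E_Q\phi-\mathbb E_{Q^0}\phi,\ \omega\rangle\ge\Theta/2 .$$

By (9), and because $\xi\le f(\hat y')$ on $\mathcal A$,

$$\|\omega\|^2=\int_{\mathcal A}\varrho(y')\int_{\mathcal A}K(y,\hat y')\,\nu(dy)\,\nu(dy')\le3B\Theta .$$

This bound holds however the codewords are arranged. The Cauchy–Schwarz inequality now gives $\Theta^2/4\le3B\Theta\Delta$, and so $\Theta\le12B\bar\Delta$.

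**Step 3: the remaining codewords cost rate.** Apply Markov's inequality to the integral defining $\Theta$, and take a union bound over $\mathcal P$. Outside a set of $\nu$-measure at most $\delta$, we get

$$f_p(\hat y)\le2\tau_p+\xi_p+\frac{12B_p|\mathcal P|\bar\Delta_p}{\delta\,\varrho_p(y)}\qquad\text{for all }p\text{ with }\varrho_p(y)>0 .$$

Fix such a $y$ and let $S=S(y,\hat y)$. Integrating (8), with $v=\hat y$, against $Q$ over $S$ gives

$$Q(S)\le\frac{B_pf_p(\hat y)+\xi_p}{\varrho_p(y)}\le A_p\left[\frac{\tau_p+\xi_p}{\varrho_p(y)}+\frac{\bar\Delta_p}{\varrho_p(y)^2}\right].$$

Let $a_i$ be the largest point of $\{0,\frac1n,\dots,\frac{n-1}n\}$ with $a_i\le|y_i|^2$. Then $r_p(a)\le\varrho_p(y)$, so $Q(S)\le e^{-\iota(a)}$. Data processing for the event $S$ yields

$$KL(Q_y\|Q)\ge(1-\delta)\iota(a)-\log2 .$$

We also have $1-|y_i|^2\ge1-a_i-1/n\ge0$.

Thus, on a set of $\nu$-measure at least $1-\delta$, the integrand in Lemma A.1 is at least $1-\delta$ times the minimum in (7), less $\log 2$. Elsewhere it is nonnegative. Integrating proves (7). ∎

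### A.4 Proof of Theorem 4.2

Condition on the first $k-N$ samples. There are at most $N_0$ triples $(n,J,p)$ and at most $N_0$ triples $(n,J,i)$.

Let $M_p=\mathbb EK_p(U,U')^2$. Apply Lemma A.2 to $K_p^2=K_{2p}$ with $\mu^0=0$. Since $K_p^4\le K_p^2$, with probability at least $1-1/T$,

$$|\hat M_p-M_p|\le\frac{M_p}2+\frac{4T\sqrt{M_p}}N\le\frac34M_p+\frac{16T^2}{N^2}.$$

Hence $\sqrt{M_p}\le2\sqrt{\hat M_p}+8T/N$. Apply Lemma A.2 also to $K_p$ with $\mu_p^0$. When both events hold,

$$\Delta_p\le\bar\Delta_p=O\Big(\Delta_p+\frac{T\sqrt{M_p}}N+\frac{T^2}{N^2}\Big),\tag{10}$$

with an absolute constant. By Chebyshev's inequality, each bound

$$0\le\bar e_i-\mathbb E_Q(1-|U_i|^2)\le2\sqrt{T/N}\tag{11}$$

holds with probability at least $1-1/T$.

All these events hold together with probability at least $1-3N_0/T\ge1-\gamma/L$, and none of them depends on $\lambda$. On their intersection, (4) and Theorem 4.1 give $\hat F(\lambda)\le F(P;\lambda)$ for every slope used. ∎

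### A.5 Choosing the Degrees

This section shows that the polynomial kernels leave a rival codebook no useful allocation of rate among the blocks. Define

$$H(x)=(1+x)\log(1+x)-x\log x,$$

and write $H(\pi)=\sum_iH(\pi_i)$ for a vector $\pi$. For real $m\ge1$, put $t_m=(4+3m)/7$ and

$$W_m(s)=\inf_{0\le a<1}\big\{-\log(1-a^m)+t_ms(1-a)\big\}.$$

At $m=1$ this agrees with the function $W_1$ of Section 2.

**Lemma A.3** (Every allocation is detected). *Let $s_1,\dots,s_J,\ell>0$ and $V=\inf_{m\ge1}\frac12\sum_iW_m(s_i)$. For every $a\in[0,1)^J$ there is $\pi\in[0,\infty)^J$, with $\pi_i=0$ exactly when $a_i=0$, such that*

$$\theta+\min\Big\{\frac{H(\pi)-c}2,\ \ \ell-c,\ \ \frac\ell2+\frac{H(2\pi)}4-c\Big\}\ge\min(V,\ell).$$

*Here $\theta=\frac12\sum_is_i(1-a_i)$ and $c=\sum_{i:a_i>0}\pi_i\log(1/a_i)$.*

*Proof.* Take $\pi_i=a_i^m/(1-a_i^m)$. Then $c$ is continuous in $m$ and tends to zero as $m\to\infty$, while $\theta>0$. Let $m$ be the smallest number in $[1,\infty)$ for which $c\le\frac67\theta$. Either $m=1$ or $c=\frac67\theta$. In both cases, $(m-1)c=\frac67(m-1)\theta$.

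Since $H(x)=\log(1+x)+x\log(1+1/x)$, we have $H(\pi)=-\sum_i\log(1-a_i^m)+mc$. Hence the first term satisfies

$$\theta+\frac{H(\pi)-c}2=-\frac12\sum_i\log(1-a_i^m)+t_m\theta\ge V .$$

The second satisfies $\theta+\ell-c\ge\ell$.

For the third, note that $xH'(x)=x\log(1+1/x)$ is increasing. This gives $H(2\pi)-H(\pi)\ge mc\log2\ge\frac23c$. Therefore

$$\theta+\frac\ell2+\frac{H(2\pi)}4-c\ \ge\ \frac\ell2+\frac12\Big(\theta+\frac{H(\pi)-c}2\Big)+\Big(\frac\theta2-\frac{7c}{12}\Big)\ \ge\ \frac{\ell+V}2 .\qquad∎$$

**Lemma A.4** (Power laws). *For all $m\ge1$ we have $0\le W_m\le H$ and*

$$\int_0^\infty W_m(x^{-\alpha})\,dx\ge\frac{\chi_\alpha}{\eta(1-\eta)},$$

*where $\chi_\alpha=1$ for $1<\alpha\le2$ and $\chi_\alpha=0.85$ for $\alpha>2$.*

*Proof.* Since $t_m(1-a)\le m(1-a)\le-\log a^m$,

$$W_m(s)\le\inf_{0<v<1}\{-\log(1-v)-s\log v\}=H(s).$$

The derivative of $-\log(1-a^m)$ is $q(a)=ma^{m-1}/(1-a^m)$, which is increasing. Consequently $W_m(s)=\int_0^1\min(q(a),t_ms)\,da$. We also have

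$$\int_0^\infty\min(q,tx^{-\alpha})\,dx=\frac{q^{1-\eta}t^\eta}{1-\eta}.$$

Put $z=1/m$ and substitute $v=a^m$. This yields

$$\int_0^\infty W_m(x^{-\alpha})\,dx=\frac{g(z)}{\eta(1-\eta)},\qquad g(z)=\Big(\frac{3+4z}7\Big)^\eta\,\frac{\Gamma(1+\eta)\,\Gamma(1-\eta+\eta z)}{\Gamma(1+\eta z)}.$$

We have $g(1)=1$. With $\psi=\Gamma'/\Gamma$ and $b=1-\eta+\eta z$,

$$\frac{(\log g)'(z)}\eta=\frac4{3+4z}-\big[\psi(b+\eta)-\psi(b)\big].$$

*Case $\eta\ge1/2$.* Put $x=1+z\ge1$, so that $b\le x/2$. The function $\psi$ is increasing and concave. Hence

$$\psi(b+\eta)-\psi(b)\ge\psi\Big(\frac{x+1}2\Big)-\psi\Big(\frac x2\Big)=\int_0^1\frac{2t^{x-1}}{1+t}\,dt\ge\frac1x+\frac{x+3}{2x(x+1)(x+2)}.$$

The last step uses $\frac2{1+t}\ge1+\frac{1-t}2+\frac{(1-t)^2}4$. On the other hand,

$$\frac4{3+4z}=\frac1x+\frac1{x(4x-1)}.$$

Now $(x+3)(4x-1)-2(x+1)(x+2)=(2x+7)(x-1)\ge0$. So $g$ is nonincreasing on $[0,1]$, and $g\ge1$ there.

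*Case $\eta<1/2$.* The function $\psi'$ is convex and decreasing, and $\psi'(x)\ge1/x+1/(2x^2)$. Therefore

$$\psi(b+\eta)-\psi(b)\ge\eta\,\psi'(b+\eta/2)\ge\eta\,\psi'(5/4)\ge1.12\,\eta .$$

By concavity, $\log\frac{3+4z}7\ge-(1-z)\log\frac73$. It follows that

$$\log g(z)\ge(1-z)\Big(1.12\,\eta^2-\eta\log\frac73\Big)\ge-\frac{(\log\frac73)^2}{4.48}>\log0.85 .\qquad∎$$

### A.6 Proof of Theorem 6.1

Fix $\beta\in(0,1]$, and let $\lambda$ be the largest integer with $\chi_\alpha F(\lambda)\le\beta L$. By (2), $\chi_\alpha F(\lambda)\sim\beta L$ and $\lambda=O(L^\alpha)$, and $d/L$ tends to a positive constant. We first show that for every $\varepsilon>0$,

$$\hat F(\lambda)\ge(\beta-\varepsilon)L\quad\text{with probability tending to one.}\tag{12}$$

Fix $h>0$ and $J$, to be chosen in Step 3, and set $n=\lfloor hd\rfloor$. For large $k$, the procedure uses this slope and this pair $(n,J)$. Let $\ell=\lim L/n$ and $s_i=(ih)^{-\alpha}$.

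**Step 1: the whitened source is close to the reference.** The empirical mean and covariance have mean squared error $O(1/k)$, the latter in Hilbert–Schmidt norm. With probability tending to one, both errors are at most $L/\sqrt k$. Condition on a first half of the sample for which this holds.

For $j\le nJ=O(L)$, the eigenvalue $\sigma_j^2$ is at least a constant times $L^{-\alpha}$. By Weyl's inequality, $\hat\sigma_j^2/\sigma_j^2\to1$ uniformly over these $j$. Thus $w_i/n\to s_i/2$ and $\delta=\Theta(n^{-1/2})$.

The vector $z(X)$ is Gaussian in dimension $O(L)$. Its mean and covariance are within $k^{-1/2+o(1)}$ of $0$ and the identity. No eigenvalue gap is needed for this, because the empirical covariance is diagonal in the vectors $\hat v_j$. So on the ball $|z|\le L$, its density relative to the standard Gaussian differs from $1$ by at most $k^{-1/2+o(1)}$. Both laws give the complement of this ball mass $e^{-\Omega(L^2)}\le k^{-10}$.

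Since $0\le K_p\le1$, it follows that

$$\Delta_p\le k^{-1+o(1)}\tau_p+O(k^{-20}),\qquad M_p\le4\tau_{2p}+O(k^{-10}).$$

The numbers (5) are moments, so $\tau_p\le\sqrt{\tau_{2p}}$. By (10), with probability tending to one,

$$\bar\Delta_p\le k^{o(1)}\big(k^{-1}\sqrt{\tau_{2p}}+k^{-2}\big)\quad\text{for all }p\in\mathcal P.\tag{13}$$

The law of large numbers for $|z^{(i)}|^2/n$, together with (11), gives $\sum_iw_i\bar e_i=o(n)$.

**Step 2: evaluating the certificate.** Fix $a\in[0,1)^J$. Take $\pi$ and $c$ from Lemma A.3, and let $p_i=2\lfloor\pi_in/2\rfloor$. For large $k$ we have $p\in\mathcal P$. Moreover,

$$A_p=e^{o(n)},\qquad r_p(a)=e^{-nc/2+o(n)},$$

and $\xi_p$ is smaller than every fixed exponential in $n$. Comparing the logarithm of (5) with an integral gives

$$\tau_p=e^{-nH(\pi)/2+o(n)},\qquad\tau_{2p}=e^{-nH(2\pi)/2+o(n)}.$$

Insert these estimates and (13) into (6), using $k=e^{n\ell/2+o(n)}$. We obtain

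$$\frac{\iota(a)}n\ge\min\Big\{\frac{H(\pi)-c}2,\ \ \ell-c,\ \ \frac\ell2+\frac{H(2\pi)}4-c\Big\}-o(1).$$

By Lemma A.3, the expression in braces in (7) is at least $n\min(V,\ell)-o(n)$ at this $a$.

To make the bound uniform in $a$, round each coordinate down to a multiple of $1/q$, for a fixed integer $q$. This cannot increase $\iota$, and it changes the distortion term by $O(n/q)$. There are finitely many rounded vectors. Letting $k\to\infty$ and then $q\to\infty$ gives

$$\hat F(\lambda)\ge\min(nV,L)-o(L).$$

**Step 3: passing to the power law.** Each $W_m$ is nondecreasing, so

$$h\sum_{i=1}^JW_m(s_i)\ge\int_h^{(J+1)h}W_m(x^{-\alpha})\,dx .$$

By Lemma A.4, the integrands are bounded by $H(x^{-\alpha})$, which is integrable on $(0,\infty)$. Choosing $h$ small and then $J$ large makes the omitted part of the integral as small as we wish, uniformly in $m$. Lemma A.4 and (2) then give $nV\ge\chi_\alpha F(\lambda)-\varepsilon L/2$ for large $k$. This proves (12).

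**Step 4: all distortions at once.** Apply (12) to the finitely many $\beta\in\{\varepsilon,2\varepsilon,\dots\}\cap(0,1]$, and call the corresponding slopes $\lambda_\beta$. Put $\lambda_0=0$.

Given any $\lambda'\ge0$, let $\beta$ be the largest multiple of $\varepsilon$ with $\beta L\le\min(\chi_\alpha F(\lambda'),L)$. Since $F$ is strictly increasing, $\lambda_\beta\le\lambda'$. Hence, for all $D>0$,

$$\hat R(D)\ge\hat F(\lambda_\beta)-\lambda_\beta D\ge\min(\chi_\alpha F(\lambda'),L)-\lambda'D-2\varepsilon L .$$

This proves (b) and the lower bound in (a). By Theorem 4.2, the procedure is eventually valid at every fixed level $\gamma'>0$. Theorem 3.1 therefore gives the upper bound in (a). ∎

### A.7 Proofs of Corollary 6.2 and Proposition 6.3

*Proof of Corollary 6.2.* By (2), $F(\lambda)\sim\kappa\lambda^\eta$ for a constant $\kappa>0$. Define $\lambda_D$ by $D=\kappa\eta\lambda_D^{\eta-1}$, and substitute $\lambda=\lambda_Dv^\alpha$. This gives

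$$R(D)\sim\kappa\lambda_D^\eta\max_{v\ge0}(v-\eta v^\alpha)=(1-\eta)\kappa\lambda_D^\eta .$$

Hence $L/(\kappa\lambda_D^\eta)\to2t(1-\eta)$. The same substitution gives

$$R_L(D)\sim\kappa\lambda_D^\eta\max_{0\le v\le2t(1-\eta)}(v-\eta v^\alpha)=\kappa\lambda_D^\eta(u-\eta u^\alpha).$$

Divide the two expressions. Since $L=O(R(D))$, the claims follow from Theorems 6.1(a) and 3.1. ∎

*Proof of Proposition 6.3.* Let $E=\{dP/d\mathcal G\le L\}$, so that $P(E)\to1$. If $P(E)<1/2$, output zero. Otherwise $P(\cdot\mid E)\le2L\,\mathcal G$, and we modify the procedure as follows.

- Use the true mean and eigenpairs of $\mathcal G$ in (3).
- Keep only the samples in $E$, and let $N$ be their number. Output zero if $N<2$.
- Let $Q^0$ be the law of $U$ under $P(\cdot\mid E)$, and multiply the numbers (5) by $2L$.
- Multiply each $\hat F(\lambda)$ by $(N/k-\sqrt{T/k})_+$.

Consider an arbitrary source $P'$. If $P'(E)=0$, the output is zero. Otherwise, the integrand in (1) is nonnegative, so

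$$F(P';\lambda)\ge P'(E)\,F(P'(\cdot\mid E);\lambda).$$

Given $N$, the retained samples are i.i.d. from $P'(\cdot\mid E)$. The multiplier exceeds $P'(E)$ with probability at most $1/T$. By Appendix A.4, the total probability of error is at most $(3N_0+1)/T\le\gamma/L$.

Now let the source be $P$. The multiplier tends to one in probability. We have $\Delta_p=0$ and $M_p\le4L^2\tau_{2p}$, with $\tau_{2p}$ as in (5), so (13) holds. By absolute continuity, $|U_i|\to1$ in probability, so $\bar e_i\to0$. The extra factors of $L$ are $e^{o(n)}$. Steps 2 to 4 of Appendix A.6 therefore apply unchanged. ∎
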